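# A Nearly Square-Root Horizon Barrier for Projection-Based Algorithms in Constrained Dynamic Games of Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting algorithms for constrained dynamic games alternate between an unconstrained game and a sweep of projections onto the stage constraints. This paper studies how the number of sweeps must grow with the horizon $T$ when the constraints are accessible only through such stagewise queries. For every $\delta>0$ we construct minimum-energy games with linear time-varying dynamics, convex constraints with a uniform Slater margin, and stage dimension $(\log T)^{O(1/\delta)}$. On these games, no algorithm with polynomially many queries per sweep has an asymptotic linear rate better than $1-T^{-1/2+\delta}$. This holds for a single player, for randomized algorithms, and with unlimited computation between sweeps. We also show that the worst-case error after $\ell\le T^{1/2-\delta}$ sweeps is of order $1/\ell$ times the initial primal-dual distance. For strongly monotone games with linear dynamics and the same margin, accelerated splitting attains the $1/\ell$ rate. Path following needs $\sqrt T$ sweeps, up to factors polynomial in the dimension and in logarithms. At polylogarithmic dimension and inverse polynomial accuracy, the horizon exponent is therefore $1/2$.

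## 1 Introduction

A constrained dynamic game has two sources of difficulty. The dynamics couple the stages, and the constraints make the equilibrium conditions nonsmooth. Splitting methods treat the two separately. Di and Lamperski [1] developed projected gradient and Douglas-Rachford (DR) methods of this kind for open-loop Nash equilibria (OLNE), following work on optimal control [2]. Their aim was a linearly convergent algorithm whose iterations cost $O(T)$.

Such an algorithm scales linearly with the horizon only if its rate does not deteriorate as $T$ grows, and [1] does not quantify this dependence. Its projected gradient method assumes an exact projection onto all feasible trajectories, which is itself a constrained control problem. Its DR rate is taken from [3], which needs an operator with a Lipschitz property that normal cones lack. Recent solvers parallelize each iteration over time [4, 5], which makes the iteration count the remaining sequential cost.

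Interior-point methods replace condition numbers by a factor $\sqrt T$ in the iteration count [6, 7]. The analysis extends to monotone inclusions [8]. In the single-player case, a nearly linear *total* number of oracle calls suffices if the calls are made one at a time [9]. These results leave open whether some rescaled or accelerated splitting method could finish in a few passes over the horizon.

Known lower bounds do not answer this. Bounds for parallel convex optimization [10–13], proximal oracles [14] and linearly constrained problems [15] use hidden objects whose dimension is at least the number of rounds. The closest is the bound of Bubeck et al. [13], which gives nearly $\sqrt{D}$ rounds for one unstructured function on $\mathbb R^D$. In a dynamic game each unknown set has low dimension, and all coupling passes through a low-dimensional state. The multistage lower bound of [16] concerns a particular dual dynamic programming scheme.

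### 1.1 Our Contribution

We allow an algorithm to know everything except the stage constraint sets. In one sweep it may solve polynomially many strongly monotone subproblems over these sets. For stage dimension $(\log T)^{O(1/\delta)}$ we prove two unconditional lower bounds.

- There is a random game on which every such algorithm almost surely has asymptotic rate at least $1-T^{-1/2+\delta}$ (Theorem 3). Thus no choice of metric, step sizes or acceleration gives a horizon-independent linear rate, even locally.
- For $\ell\le T^{1/2-\delta}$, no such algorithm improves on the error $O(1/\ell)$ of accelerated splitting (Theorem 2).

The hard games have the identity as pseudo-gradient and a constant Slater margin. Theorem 1 gives upper bounds for strongly monotone games with linear dynamics. It is assembled from known tools and is included to show that the exponent $1/2$ and the rate $1/\ell$ are sharp.

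The construction borrows pointer chasing from communication complexity [17], polynomial designs from [18], and the simulation argument of [10–13]. The new ingredient is a recursion that carries nearly $\sqrt T$ hidden steps through a polylogarithmic state while the multipliers stay polynomially bounded.

### 1.2 Paper Outline

Section 2 defines the games and the algorithms. Section 3 states the upper bounds, which are proved in the appendix. Section 4 constructs the hard games, Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 2 Problem Formulations and Solution Concepts

### 2.1 Dynamic Game and Variational Inequality

**Problem 1 (Constrained game with linear dynamics).** *Each player $n=1,\dots,N$ chooses inputs $u_{n,k}$ to minimize a differentiable cost $J_n=\sum_{k=0}^T c_{n,k}(x_k,u_{:,k})$. The state $x_0$ is fixed, and*
$$x_{k+1}=A_kx_k+B_ku_{:,k},\qquad z_k:=C_kx_k+D_ku_{:,k}\in G_k .$$

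The sets $G_k$ are closed and convex. Dimensions may vary with $k$. The *dimension* $d$ of the game is the largest dimension of any $x_k$, $u_{:,k}$ or $z_k$.

After the states are eliminated, $z$ is an affine function of $u$, with linear part $E$. Let $G=\prod_kG_k$, and let $\mathcal J(u)$ stack the gradients $\partial J_n/\partial u_{n,:}$. As in [1], the target is the solution of a variational inequality (VI).

**Problem 2 (Variational OLNE).** *Find a feasible $u^\star$ with $\langle\mathcal J(u^\star),u-u^\star\rangle\ge0$ for all feasible $u$.*

Write $\mathbb B(z,r)$ for a closed Euclidean ball.

**Assumption 1.** *The map $\mathcal J$ is continuous and $1$-strongly monotone on the whole input space, and $\|E\|^2\le2$. A known input $u^{\rm s}$ has outputs satisfying $\mathbb B(z_k^{\rm s},1)\subset G_k\subset\mathbb B(z_k^{\rm s},5)$ for every $k$.*

Under Assumption 1, $u^\star$ exists, is unique, and is an OLNE [19]. It has a multiplier $\lambda^\star$ in the normal cone of $G$ at $z^\star$, with $\mathcal J(u^\star)+E^\top\lambda^\star=0$.

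A *minimum-energy game* has $c_{n,k}=\frac12\|u_{n,k}\|^2$, so $\mathcal J(u)=u$. Its solution is the feasible input of least norm, however the inputs are divided among the players. In particular, Problem 2 is then an instance of the projection subproblem in the projected gradient method of [1].

### 2.2 Sweep Algorithms

A *query* at stage $k$ is a continuous strongly monotone map $\Psi$. Its *answer* is the unique $z\in G_k$ with $\langle\Psi(z),z'-z\rangle\ge0$ for all $z'\in G_k$. Projections in any metric, membership tests and regularized stage games that are strongly monotone are special cases.

**Definition 1 (Sweep algorithm).** *Fix $c\ge1$. A sweep algorithm knows all data except the sets $G_k$. In each sweep it submits at most $T^c$ queries, distributed over the stages as it likes, and then receives the answers. After $\ell$ sweeps it announces an estimate $\hat u^\ell$. It may use randomness and unlimited computation.*

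Solving unconstrained dynamic games is free in this model. A DR iteration that projects onto $G$ is one sweep.

The lower bounds use only the following property of queries:

**(Q)** *If $G_k\subset G_k'$ and the answer for $G_k'$ lies in $G_k$, then it is also the answer for $G_k$.*

The same property holds for subproblems posed in the variables $(x_k,u_{:,k})$, so these may be allowed too.

## 3 Accelerated Splitting and Path Following

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Given $(u^\circ,\lambda^\circ)$ with $\|u^\circ-u^\star\|+\|\lambda^\circ-\lambda^\star\|\le\Delta$, one projection per stage and sweep suffices to obtain $\|\hat u^\ell-u^\star\|\le3\Delta/(\ell+2)$.*

*(b) For $0<\epsilon<1/2$, a randomized algorithm with $(T+1)^2$ queries per sweep returns, with probability at least $3/4$, a feasible input within $\epsilon$ of $u^\star$ after*
$$\sqrt T\cdot\operatorname{poly}\!\left(d,\ \log\frac{T(1+\|\mathcal J(u^{\rm s})\|)}{\epsilon}\right)\ \text{sweeps.}$$

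Part (a) is the accelerated method of Chambolle and Pock [20]. Part (b) is a path-following scheme in the spirit of [6, 8], with a barrier evaluated by sampling. See Appendix A.

## 4 A Family of Hard Games

The plan is to hide a chain of $R$ steps, each of which reveals where to look for the next. In a convex problem, mixing in a little of a wrong trajectory loosens every step by some factor $1+\gamma$. In a plain chain these factors multiply, and the resulting problem is exponentially ill conditioned.

We therefore group the steps into nested blocks. The input of a block selects, through a codeword, which stages carry out its $b$ sub-blocks. A wrong input selects few of the right stages, so the loss does not accumulate from one level to the next. Each level multiplies the number of steps by $b$ and the number of stages by about $b^2$.

### 4.1 Parameters and Codewords

Fix $\delta\in(0,1/2)$ and $c\ge1$, and let $T$ be large in terms of them. Put
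$$L=\lceil\log_2T\rceil,\qquad\kappa=\lceil(c+3)L\rceil,\qquad w=(L+1)\kappa,\qquad m=8Lw .$$

**Lemma 1.** *For each integer $1\le\ell\le T^{1/2-\delta}$ there are integers $b\ge2$ and $1\le h\le L$, and a prime $q\in[bm,2bm]$, such that $R:=b^h$ satisfies*
$$2\ell\le R\le6\ell,\qquad 2q^{2h}\le T,\qquad q\le L^{O(1/\delta)} .$$

*Proof.* Let $\theta=\lceil3/\delta\rceil$ and $b_0=L^\theta$. Take the least $h$ with $b_0^h\ge2\ell$, so that $h\le L$. Put $b=\lceil(2\ell)^{1/h}\rceil\le b_0$.

If $h=1$, then $R=2\ell$. Otherwise $(2\ell)^{1/h}\ge\sqrt{b_0}\ge h$, so $R\le2\ell(1+1/h)^h\le6\ell$. Bertrand's postulate supplies $q$. Since $2m\le L^4$ for large $T$, we have $q\le L^{\theta+4}$ and
$$2q^{2h}\le2R^2L^{8h}\le72\ell^2(2\ell b_0)^{8/\theta}=O(T^{1-2\delta/3}L^8).\qquad\square$$

A *symbol* is an element of $\Sigma=\mathbb F_q^\kappa$, so $|\Sigma|\ge T^{c+3}$. A *word* is a string of at most $h+1$ symbols. We write $\alpha\sigma$ for concatenation, and $\alpha^-$ for $\alpha$ without its last symbol.

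Reading its entries as coefficients, we identify a word $\alpha$ with a polynomial over $\mathbb F_q$ of degree less than $w$. Let $\varphi_\alpha\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of its graph. This is a unit vector. Distinct words of equal length agree at fewer than $w$ points, so
$$0\le\langle\varphi_\alpha,\varphi_\beta\rangle\le\gamma:=\frac wq\le\frac1{8hb}.\tag{1}$$
In particular $\|\varphi_\alpha-\varphi_\beta\|>1$ for such words.

### 4.2 The Tree and Its Cones

Fix disjoint sets $X_1,\dots,X_b\subset\mathbb F_q$ of size $m$. Consider a tree of depth $h$ in which every internal node has one child for each pair $(p,p')\in(X_1\cup\dots\cup X_b)\times\mathbb F_q$. The child is in *group* $i$ if $p\in X_i$. The tree has $S\le2q^{2h}\le T$ nodes.

Each node has an interval of *steps*. The root $o$ has $\{1,\dots,R\}$. A child in group $i$ has the $i$th of $b$ equal parts of its parent's interval. Thus each leaf has one step.

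Each node $v$ carries a variable, its *port*,
$$P_v=(P_v^0,P_v^{\rm in},P_v^{\rm out})\in\mathbb R\times\mathbb R^{q^2}\times\mathbb R^{q^2}.$$
Write $\pi(\alpha,\beta)=(1,\varphi_\alpha,\varphi_\beta)$. The *local vector* of $v$ consists of its own port and those of its children. We define a polyhedral cone $K_v$ of local vectors by listing its generators.

- At a leaf, the generators are $\pi(\alpha,\alpha^-\sigma)$, for all words $\alpha$ of length $h+1$ and all symbols $\sigma$.
- At depth $j<h$, there is a generator for each word $\alpha$ of length $j+1$ and each choice of symbols $\sigma_1,\dots,\sigma_b$. With $\sigma_0$ the last symbol of $\alpha$, it is given by $P_v=\pi(\alpha,\alpha^-\sigma_b)$ and, for $p\in X_i$,
$$P_{(p,p')}=\begin{cases}m^{-1/2}\,\pi(\alpha\sigma_{i-1},\alpha\sigma_i),&p'=\alpha(p),\\0,&\text{otherwise.}\end{cases}$$

A *secret* is a sequence $\omega=(s_1,\dots,s_R)\in\Sigma^R$. Set $s_0=0$. The secret determines the *active* nodes and their words. The root is active, with input word $\alpha_o=s_0$. Suppose $v$ is active with input word $\alpha_v$.

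- Its output word is $\beta_v=\alpha_v^-s_i$, where $i$ is its last step.
- Its active children are the pairs $(p,\alpha_v(p))$. Such a child has input word $\alpha_vs_{i'-1}$, where $i'$ is the child's first step.

There are $(bm)^j$ active nodes at depth $j$. Each step $i$ has $m^h$ active leaves. These leaves and their common input word are determined by $s_1,\dots,s_{i-1}$, and that word ends in $s_{i-1}$.

At an active leaf, let $K_v^\omega$ be the cone obtained by deleting the generators $\pi(\alpha_v,\beta)$ with $\beta\ne\beta_v$. At all other nodes, let $K_v^\omega=K_v$. Define
$$P_v^\omega=m^{-j/2}\pi(\alpha_v,\beta_v)\quad\text{for active $v$ at depth $j$},\qquad P_v^\omega=0\quad\text{otherwise.}$$
Each local vector of $P^\omega$ is a nonnegative multiple of a generator of $K_v^\omega$. Put $a_j=3(1+b+\dots+b^{h-j})$. Then $a_h=3$, $a_j=3+ba_{j+1}$, and $\|P^\omega\|^2=a_0\le6R$.

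### 4.3 A Small Dual Certificate

The next lemma is the core of the construction. We identify linear functionals with vectors.

**Lemma 2.** *There is a functional $\xi_o$ of the root port, independent of $\omega$, with $\|\xi_o\|\le144R$. For each $\omega$ there are functionals $\Lambda_v$ of the local vectors such that:*

*(i) $\Lambda_v\ge0$ on $K_v^\omega$, with equality at the local vector of $P^\omega$;*

*(ii) $\sum_v\Lambda_v=\langle P^\omega,P\rangle+\xi_o(P_o)$ for all $P$;*

*(iii) $(\sum_v\|\Lambda_v\|^2)^{1/2}\le M_0:=400R^{3/2}$.*

*Proof.* **Weights.** Put $U=8a_0$ and $\Gamma_j=2a_j+3\gamma U$. Set $W_o=0$. If $v$ has depth $j$ and $v'$ is a child in group $i$, set
$$W_{v'}=W_v+1+\gamma U+(b-i)\Gamma_{j+1}.$$
Then $W_{v'}+\Gamma_{j+1}\le W_v+2a_j+4b\gamma U$. We have $\sum_ja_j\le2a_0$, and $4hb\gamma\le1/2$ by (1). Summing along the path from the root gives
$$W_v+\Gamma_j\le U\quad\text{for every $v$ of depth $j$.}\tag{2}$$
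At the root itself, (2) is immediate.

**Functionals.** For active $v$ at depth $j$, define the mismatches
$$\mu^{\rm in}=P_v^0-\langle\varphi_{\alpha_v},P_v^{\rm in}\rangle,\qquad\mu^{\rm out}=P_v^0-\langle\varphi_{\beta_v},P_v^{\rm out}\rangle,$$
and put
$$\xi_v(P_v)=m^{-j/2}\big[(W_v+\Gamma_j)\mu^{\rm in}-W_v\mu^{\rm out}-a_jP_v^0\big].$$
For inactive $v$, put $\xi_v=0$. Since $W_o=0$, the functional $\xi_o$ does not depend on $\omega$. Define
$$\Lambda_v=\langle P_v^\omega,P_v\rangle+\xi_v(P_v)-\sum_{v'\text{ child of }v}\xi_{v'}(P_{v'}).$$
The sum over $v$ telescopes, which gives (ii).

By (2), $\|\xi_v\|\le3Um^{-j/2}$. Hence $\|\xi_o\|\le144R$ and $\sum_v\|\xi_v\|^2\le3U^2a_0$. Therefore $\sum_v\|\Lambda_v\|^2\le2a_0+9U^2a_0\le640a_0^3$, which gives (iii).

**Proof of (i).** For inactive $v$ we have $\Lambda_v=0$. For active $v$ we check the generators, using
$$\langle P_v^\omega,P_v\rangle=m^{-j/2}(3P_v^0-\mu^{\rm in}-\mu^{\rm out}).$$
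By (1), the mismatch of a word is $0$ if the word is correct and lies in $[1-\gamma,1]$ otherwise.

At a leaf,
$$m^{h/2}\Lambda_v=(W_v+\Gamma_h-1)\mu^{\rm in}-(W_v+1)\mu^{\rm out}.$$
If $\alpha=\alpha_v$, the only remaining generator has both mismatches zero. If $\alpha\ne\alpha_v$, the value is at least $\Gamma_h-2-\gamma U>0$.

Now let $v$ be internal. Write $W^i$ for the weight of its children in group $i$. Let $\mu_i$ be the mismatch of $\alpha\sigma_i$ against the output word of the active children in group $i$. Let $\mu_0$ be the mismatch of $\alpha\sigma_0$ against the input word of those in group $1$. On a generator,
$$\begin{aligned}m^{j/2}\Lambda_v={}&(W_v+\Gamma_j-1)\mu^{\rm in}-(W_v+1)\mu^{\rm out}+3-a_j\\&+\frac1m\sum_{i=1}^b\ \sum_{\substack{p\in X_i\\ \alpha(p)=\alpha_v(p)}}\Big[W^i\mu_i-(W^i+\Gamma_{j+1})\mu_{i-1}+a_{j+1}\Big].\end{aligned}\tag{3}$$

Suppose $\alpha=\alpha_v$. Then $\mu^{\rm in}=\mu_0=0$ and every $p$ contributes. Since $W^i+\Gamma_{j+1}=W^{i-1}$ for $i\ge2$, expression (3) telescopes to
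$$W^b\mu_b-(W_v+1)\mu^{\rm out}.$$
If $\sigma_b$ is correct, this is zero. That case includes the local vector of $P^\omega$. Otherwise the value is at least $W^b-\gamma U-W_v-1=0$.

Suppose $\alpha\ne\alpha_v$. Every word $\alpha\sigma_i$ then has a wrong prefix, so all $\mu_i$ lie in $[1-\gamma,1]$. Each bracket is therefore at least $-\gamma U-\Gamma_{j+1}$. At most $w\le m/2$ points $p$ contribute. Hence (3) is at least
$$\Gamma_j+1-\gamma U-a_j-\tfrac12(\gamma U+\Gamma_{j+1})=a_j+1-a_{j+1}>0.\qquad\square$$

### 4.4 Stage Functions and Nesting

Let $y_v=E_vP$ consist of the local vector $y_v^{\rm loc}$ and a *broadcast* component $S^{-1/2}P_o$. Every non-root port occurs in two local vectors. The root port occurs in one local vector and in $S$ broadcasts. Hence
$$\textstyle\sum_vE_v^\top E_v=2I.\tag{4}$$
Write $y_v^\omega=E_vP^\omega$, so that $\|y_v^\omega\|\le\sqrt{12R}$.

Put $M=6M_0$. Call a family $F=(F_v)$ *admissible* if every $F_v$ is convex, $2M$-Lipschitz and zero at the origin. Define
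$$\Phi_F(P)=\tfrac12\|P\|^2+\textstyle\sum_vF_v(E_vP).$$

Let $H$ be the Huber function that equals $\frac12\|y\|^2$ for $\|y\|\le M_0$ and $M_0\|y\|-\frac12M_0^2$ otherwise. Define
$$f_v^\omega(y)=H(y)+3M_0\operatorname{dist}(y^{\rm loc},K_v^\omega)+3\cdot\mathbf 1_{v=o}\,\xi_o(P_o),$$
where $P_o$ is read from $y^{\rm loc}$. These functions are convex, $M$-Lipschitz and zero at the origin. Put
$$g_v=y_v^\omega-3\Lambda_v+3\cdot\mathbf 1_{v=o}\,\xi_o,\qquad l_v(y)=f_v^\omega(y_v^\omega)+\langle g_v,y-y_v^\omega\rangle .$$

By Lemma 2(i) and (iii), the function $M_0\operatorname{dist}(\cdot,K_v^\omega)+\Lambda_v$ is nonnegative and vanishes at $y_v^\omega$. Also, $H$ is quadratic within distance $1$ of $y_v^\omega$. Thus, with $\zeta=\|y-y_v^\omega\|$,
$$f_v^\omega(y)\ge l_v(y)+\tfrac12\min(\zeta,\zeta^2).\tag{5}$$
Lemma 2 and (4) also give
$$P^\omega+\textstyle\sum_vE_v^\top g_v=0,\qquad\big(\sum_v\|g_v\|^2\big)^{1/2}\le M.\tag{6}$$
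By (5) and (6), $P^\omega$ minimizes $\Phi_{f^\omega}$.

To control asymptotic rates, we plant a new problem in a small neighborhood of $P^\omega$. Put $r=1/(2\sqrt S)$ and $\rho=r^2/(32M^2)$. For admissible $F$, define
$$(f^\omega\diamond F)_v(y)=\max\Big\{f_v^\omega(y),\ \ l_v(y)+\frac{r^2}4+\rho^2F_v\Big(\frac{y-y_v^\omega}\rho\Big)\Big\}.\tag{7}$$

**Lemma 3.** *The family $f^\omega\diamond F$ is admissible, is at least $f^\omega$, and is nondecreasing in $F$. It equals $f_v^\omega$ wherever $\|y-y_v^\omega\|\ge r$. If $Q$ minimizes $\Phi_F$ and $\|E_vQ\|\le M$ for all $v$, then $P^\omega+\rho Q$ minimizes $\Phi_{f^\omega\diamond F}$.*

*Proof.* Convexity, monotonicity and the Lipschitz bound are immediate from (7).

For $\zeta\ge r$, the second branch exceeds $l_v$ by at most $r^2/4+2M\rho\zeta\le r\zeta/2$. By (5), the first branch is then the maximum. This applies at $y=0$, because the broadcast component of $y_v^\omega$ has norm $\sqrt{3/S}>r$. So the family is admissible.

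For $\zeta\le r^2/(16M)$, the second branch minus the first is at least $r^2/4-4M\zeta\ge0$.

Replacing each maximum by its second branch bounds $\Phi_{f^\omega\diamond F}$ from below. By (6), this bound at $P^\omega+\rho Q'$ equals a constant plus $\rho^2\Phi_F(Q')$. It is least at $Q'=Q$. There it is attained, since $\rho M\le r^2/(16M)$. $\square$

### 4.5 Realization as a Dynamic Game

Visit the nodes in depth-first preorder, one per stage, and identify each node with its stage. The input at $v$ consists of the ports of its children and a scalar $\tau_v$. At stage $0$ it also contains $P_o$.

The state has registers $0,\dots,h$, initially zero. Register $0$ stores $P_o$. An internal node of depth $j$ overwrites register $j+1$ with the ports of its children, and all other registers are kept. When a node of depth $j\ge1$ is visited, register $j$ was last written by its parent. So the output $z_v=(y_v,\tau_v)$ is a linear function of the current state and input.

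The matrices $A_k$ and $B_k$ have entries in $\{0,1\}$, and the dimension is $O(hq^4)=(\log T)^{O(1/\delta)}$. The remaining $T+1-S$ stages have a scalar input constrained to $[-1,1]$, and play no further role.

Fix a scale $0<\eta\le1/(200M)$. For admissible $F$, put $\chi_v(y)=\eta^2F_v(y/\eta)$ and
$$G_v=\{(y,\tau):\ 1+\|y\|^2+6\chi_v(y)\le\tau^2,\ \ 0\le\tau\le4\}.\tag{8}$$
Let $\mathcal G(F)$ be the minimum-energy game with these constraints. Increasing $F$ shrinks the sets $G_v$.

**Lemma 4.** *The game $\mathcal G(F)$ satisfies Assumption 1. If $Q$ minimizes $\Phi_F$ and $\|Q\|\le M$, then the solution has ports $\eta Q$, and the first inequality in (8) is tight there.*

*Proof.* The function $\chi_v$ is $0.01$-Lipschitz and zero at the origin. So $\|y\|\le4$ on $G_v$.

A tangent $e+\langle g,y\rangle$ to $\chi_v$ at a point of this ball has $\|g\|\le0.01$ and $e\ge-0.08$. Substituting it for $\chi_v$ in (8) gives
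$$\big(\|y+3g\|^2+1+6e-9\|g\|^2\big)^{1/2}\le\tau.\tag{9}$$
This constraint is convex because $1+6e-9\|g\|^2>0$. The set $G_v$ is the intersection of all these constraints with $\{\|y\|\le4,\ 0\le\tau\le4\}$, so it is convex.

Take $u^{\rm s}$ with $P=0$ and all $\tau_v=3$. The two ball inclusions follow from (8), and $\|E\|^2\le2$ follows from (4).

By (4) and (8), every feasible input has energy at least $S/2+3\eta^2\Phi_F(P/\eta)$. This bound is least at $P=\eta Q$. It is attained there by taking each $\tau_v$ minimal, and these values are below $4$. $\square$

## 5 Lower Bounds on the Number of Sweeps

### 5.1 One Step per Sweep

Let $f^{\omega,e}$ be defined like $f^\omega$, but with the full cone $K_v$ at every leaf whose step exceeds $e$. It is admissible, depends only on $s_1,\dots,s_e$, and satisfies $f^{\omega,e}\le f^\omega$.

Fix $J\ge0$ secrets $\omega_1,\dots,\omega_J$. For admissible $F$, write
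$$\mathcal G_J(F)=\mathcal G\big(f^{\omega_1}\diamond(\cdots\diamond(f^{\omega_J}\diamond F))\big),$$
with $\mathcal G_0(F)=\mathcal G(F)$. For a point $(y,\tau)$ at stage $v$, define the zoomed coordinate
$$\hat y=\rho^{-J}\Big(y/\eta-\sum_{j\le J}\rho^{j-1}y_v^{\omega_j}\Big).$$
By (7), membership of this point in the constraint set of $\mathcal G_J(F)$ depends on $F$ only through $F_v(\hat y)$. Property (Q) therefore gives:

**(Q′)** *If $F\ge F'$ and an answer in $\mathcal G_J(F')$ has $F_v(\hat y)=F_v'(\hat y)$, then it is also the answer in $\mathcal G_J(F)$.*

Given a further secret $\omega$, call the point *close* if $\|\hat y-y_v^\omega\|<r$. Call an estimate close if its stage-$0$ output is close.

**Lemma 5.** *Let $\omega$ be uniform. Take a deterministic sweep algorithm whose history so far does not depend on $\omega$. Answer its next $R-1$ sweeps from $\mathcal G_J(f^{\omega,1}),\dots,\mathcal G_J(f^{\omega,R-1})$ in turn. With probability at least $7/8$:*

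*(a) every answer is also the answer in $\mathcal G_J(f^\omega)$;*

*(b) no answer, and no estimate announced just before one of these sweeps, is close.*

*Proof.* The queries of the $e$th of these sweeps, and the preceding estimate, depend only on $s_1,\dots,s_{e-1}$. The answers depend only on $s_1,\dots,s_e$.

For (a), only queries at a leaf $v$ with step $i>e$ need attention. There $f_v^{\omega,e}$ does not depend on $\omega$, so the answer is independent of $s_{i-1}$. By Carathéodory's theorem, the projection of $\hat y^{\rm loc}$ onto $K_v$ is a conic combination of at most $1+2q^2$ generators. Choose them by a fixed rule.

Except with probability $(1+2q^2)/|\Sigma|$, none of their input words ends in $s_{i-1}$. In that case the projection lies in $K_v^\omega$. The distances to the two cones are then equal, and (Q′) applies.

For (b), note that $\beta_o=s_R$. If a point is close, then $\sqrt S$ times the output part of its zoomed broadcast component is within $1/2$ of $\varphi_{s_R}$. This holds for at most one value of $s_R$. The point is independent of $s_R$, so the probability is at most $1/|\Sigma|$.

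The total failure probability is at most $R(T^c+1)(2+2q^2)/|\Sigma|\le1/8$. $\square$

### 5.2 The Sublinear Phase

**Theorem 2.** *Fix $\delta\in(0,1/2)$ and $c\ge1$. Let $T$ be sufficiently large, $1\le\ell\le T^{1/2-\delta}$, and $0<\Delta\le1/(40\sqrt T)$. There are a fixed pair $(u^\circ,\lambda^\circ)$ and a random minimum-energy game, in which only the sets $G_k$ are random, with the following properties.*

*The game has dimension $(\log T)^{O(1/\delta)}$ and satisfies Assumption 1. It always has a multiplier with $\|u^\circ-u^\star\|+\|\lambda^\circ-\lambda^\star\|\le\Delta$. Every sweep algorithm satisfies*
$$\|\hat u^\ell-u^\star\|\ge10^{-6}\,\Delta/\ell\quad\text{with probability at least }3/4 .$$

*Proof.* Take the parameters of Lemma 1, the scale $\eta=\Delta/(5M)$, and the game $\mathcal G(f^\omega)$ with $\omega$ uniform. By Lemma 4, the solution has ports $\eta P^\omega$, and
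$$|\tau_v^\star-1|\le|(\tau_v^\star)^2-1|\le7\eta^2M^2.$$

Apply (9) to the tangent at $\eta y_v^\omega$ with slope $\eta g_v$. It shows that
$$\lambda_v^\star=\big(\eta(y_v^\omega+3g_v),\,-\tau_v^\star\big)$$
is normal to $G_v$ at the solution. By (4) and (6), $u^\star+E^\top\lambda^\star=0$.

Let $u^\circ$ have $P=0$ and all $\tau_v=1$, and let $\lambda_v^\circ=(0,-1)$. Set both to zero at the padding stages. The initial distance is at most
$$\eta\big(\sqrt{6R}+\sqrt{12R}+3M\big)+14\sqrt S\,\eta^2M^2\le5\eta M=\Delta .$$

Fix the algorithm's random choices and simulate it as in Lemma 5 with $J=0$. Let $\eta\hat P$ be the ports of the simulated estimate after $\ell\le R/2$ sweeps. They depend only on $s_1,\dots,s_\ell$.

For a step $i>\ell$, let $V_i$ be its $m^h$ active leaves and $\beta$ their common output word. By the Cauchy-Schwarz inequality,
$$\sum_{v\in V_i}\|\hat P_v-P_v^\omega\|^2\ \ge\ \Big\|m^{-h/2}\sum_{v\in V_i}\hat P_v^{\rm out}-\varphi_\beta\Big\|^2 .$$
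Given $s_1,\dots,s_{i-1}$, the sum inside the last norm is fixed, and $\beta$ ends in the uniform symbol $s_i$. So the right side is at least $1/4$, except with probability $1/|\Sigma|$.

With probability at least $7/8-R/|\Sigma|\ge3/4$, this holds for all $i>\ell$ and the simulated run is the true run. Then
$$\|\hat u^\ell-u^\star\|\ge\eta\sqrt{R/8}\ge\frac{\Delta}{34000R}\ge\frac{10^{-6}\Delta}{\ell}.\qquad\square$$

Take $\Delta=1/(40\sqrt T)$ and $\ell=\lfloor T^{1/2-\delta}\rfloor$. Theorem 2 shows that accuracy $T^{-2}$ requires more than $T^{1/2-\delta}$ sweeps. By Theorem 1(b), $\sqrt T(\log T)^{O(1/\delta)}$ sweeps suffice for the same games when $c\ge3$.

### 5.3 The Asymptotic Linear Rate

A bound at finite accuracy leaves room for fast local convergence later. The next theorem excludes it.

**Theorem 3.** *Fix $\delta\in(0,1/2)$ and $c\ge1$. For every sufficiently large $T$ there is a random minimum-energy game, in which only the sets $G_k$ are random, that has dimension $(\log T)^{O(1/\delta)}$ and satisfies Assumption 1. For every sweep algorithm, almost surely,*
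$$\liminf_{\ell\to\infty}\|\hat u^\ell-u^\star\|^{1/\ell}\ \ge\ 1-T^{-1/2+\delta}.$$

*Proof.* Apply Lemma 1 with $\delta/2$ in place of $\delta$, so that $R\ge T^{1/2-\delta/2}$. Take $\eta=1/(200M)$.

**The game.** Draw independent uniform secrets $\omega_1,\omega_2,\dots$ and put
$$F^J=f^{\omega_1}\diamond(\cdots\diamond f^{\omega_J}).$$
By Lemma 3, $F^J$ is admissible and nondecreasing in $J$. By induction, the minimizer of $\Phi_{F^J}$ is $\sum_{j\le J}\rho^{j-1}P^{\omega_j}$. The size condition in Lemma 3 holds because $\sqrt{12R}/(1-\rho)\le M$.

The functions are uniformly Lipschitz and vanish at the origin, so they converge locally uniformly to an admissible $F^\infty$. Passing to the limit shows that $\sum_{j\ge1}\rho^{j-1}P^{\omega_j}$ minimizes $\Phi_{F^\infty}$. The game is $\mathcal G(F^\infty)$, and Lemma 4 identifies its solution.

At stage $v$, let $O_J$ be the set of $(y,\tau)$ with
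$$\Big\|y/\eta-\sum_{j\le J}\rho^{j-1}y_v^{\omega_j}\Big\|<\rho^{J-1}r .$$
Since $\rho(M+1)\le r$, we have $O_{J+1}\subset O_J$. By Lemma 3, the games $\mathcal G(F^{J'})$ with $J\le J'\le\infty$ have the same constraints outside $O_J$.

**Hitting times.** Fix the algorithm's random choices and run it on $\mathcal G(F^J)$. Let $t_J$ be the first sweep in which an answer, or the stage-$0$ output of the preceding estimate, lies in $O_J$. Put $t_0=1$.

The time $t_J$ depends only on $\omega_1,\dots,\omega_J$. By (Q), the runs for all $J'\ge J$ agree during the sweeps before $t_J$. In particular, $t_{J+1}\ge t_J$.

If $t_J$ is finite, apply Lemma 5 from sweep $t_J$ with $\omega=\omega_{J+1}$. A point is close exactly when it lies in $O_{J+1}$. Hence
$$\Pr\{t_{J+1}\ge t_J+R-1\mid\omega_1,\dots,\omega_J\}\ge7/8 .$$
This is trivially true if $t_J=\infty$. By Azuma's inequality and the Borel-Cantelli lemma, almost surely $t_J>(R-1)J/2$ for all large $J$.

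**The error.** For large $\ell$, take $J=\lceil2(\ell+1)/(R-1)\rceil$, so that $t_J>\ell+1$. The stage-$0$ output of $\hat u^\ell$ lies outside $O_J$. The value of $y/\eta$ at the solution is within $\rho^JM\le\rho^{J-1}r/2$ of the center of $O_J$. Since $\|E_o\|\le\sqrt2$,
$$\|\hat u^\ell-u^\star\|\ge\eta\rho^{J-1}r/3 .$$

The lower limit is therefore at least
$$\rho^{2/(R-1)}\ge1-\frac{2\log(1/\rho)}{R-1}.$$
Finally, $1/\rho=128SM^2=T^{O(1)}$, which gives the claim for large $T$. Fubini's theorem handles the random choices. $\square$

## 6 Conclusion and Extensions

When constraints are reached through stagewise queries, $O(T)$ work per iteration cannot be combined with a horizon-independent linear rate in all dimensions. The obstruction appears at polylogarithmic dimension and for a single player, with perfectly conditioned costs. Accelerated splitting is optimal up to a constant factor for nearly $\sqrt T$ sweeps, and the $\sqrt T$ of path following has the right exponent.

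The results have limits. They are oracle bounds, and do not restrict an algorithm that can read a formula for every constraint. The hard games are time-varying and their constraints are not polyhedral. Their dimension grows with $T$, and nothing is claimed for fixed dimension. Theorem 1(b) is polynomial rather than linear in $\log(1/\epsilon)$, so it matches Theorem 2 at inverse polynomial accuracy but does not attain the asymptotic rate of Theorem 3. It would be useful to know the smallest dimension at which the square-root barrier appears.

## Appendix A Auxiliary Proofs

The notation here is independent of Sections 4 and 5. Translate coordinates so that $u^{\rm s}=0$ and $z=Eu$.

### A.1 Proof of Theorem 1(a)

Put $w_j=(j+2)/2$, $u^{-1}=u^0=u^\circ$ and $\lambda^0=\lambda^\circ$. With $\Pi_G$ the projection onto $G$, iterate
$$\begin{aligned}\bar u^j&=u^j+\tfrac{w_{j-1}}{w_j}(u^j-u^{j-1}),\\\lambda^{j+1}&=\lambda^j+\tfrac{w_j}2\Big(E\bar u^j-\Pi_G\big(E\bar u^j+\tfrac2{w_j}\lambda^j\big)\Big),\\0&=\mathcal J(u^{j+1})+E^\top\lambda^{j+1}+w_j(u^{j+1}-u^j).\end{aligned}$$
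The second line is one sweep. The third is a regularized unconstrained game.

Let $a_j=u^j-u^\star$, $b_j=\lambda^j-\lambda^\star$ and $s_j=u^j-u^{j-1}$. Monotonicity of the normal cone and strong monotonicity of $\mathcal J$ give
$$\big\langle\tfrac2{w_j}(b_j-b_{j+1})+E(\bar u^j-u^\star),\,b_{j+1}\big\rangle\ge0,$$
$$\big\langle w_j(a_j-a_{j+1})-E^\top b_{j+1},\,a_{j+1}\big\rangle\ge\|a_{j+1}\|^2.$$
Add these and multiply by $2w_j$. Then use $w_j^2+2w_j\ge w_{j+1}^2$ together with
$$2w_{j-1}\langle Es_j,b_{j+1}-b_j\rangle\le w_{j-1}^2\|s_j\|^2+2\|b_{j+1}-b_j\|^2 .$$
It follows that
$$V_j=w_j^2\|a_j\|^2+2\|b_j\|^2+w_{j-1}^2\|s_j\|^2+2w_{j-1}\langle Es_j,b_j\rangle$$
is nonincreasing. Since $\|E\|^2\le2$, we obtain $w_j^2\|a_j\|^2\le V_j\le V_0\le2\Delta^2$. $\square$

### A.2 Proof of Theorem 1(b)

Let $f_k(\theta_k)=\log\int_{G_k}e^{\langle\theta_k,z\rangle}dz$ and $f=\sum_kf_k$. Let $\|\cdot\|_\theta$ and $\|\cdot\|_\theta^*$ be the norm defined by $\nabla^2f(\theta)$ and its dual. We use two published facts.

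1. Each $f_k$ is self-concordant, and its conjugate is a $d$-self-concordant barrier for $G_k$ [21, 22]. Hence $\|\theta_k\|_{\theta_k}^2\le d$, and $\langle\theta_k,z-\nabla f_k(\theta_k)\rangle\le d$ for $z\in G_k$. Also, $\nabla f(\theta)+v\in G$ whenever $\|v\|_\theta^*<1$.
2. The density proportional to $e^{\langle\theta_k,z\rangle}$ on $G_k$ can be sampled within total variation $p$ using $\operatorname{poly}(d,\log((2+\|\theta_k\|)/p))$ membership queries [23, 24].

The gradient and Hessian of $f_k$ are the mean and covariance of this density. Run $T+1$ samplers per stage in parallel, and repeat $\operatorname{poly}(d,\log(T/p))$ times. Log-concave concentration then gives, except with probability $p$, an estimate $\hat m$ and a block-diagonal estimate $\hat H$ with
$$\|\hat m_k-\nabla f_k(\theta_k)\|_{\theta_k}^*\le\frac{10^{-3}}{\sqrt{T+1}},\qquad0.99\,\nabla^2f(\theta)\preceq\hat H\preceq1.01\,\nabla^2f(\theta).$$
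Choose $p$ small enough for a union bound over all steps below.

**Centering.** The ball inclusions give $f_k(0)-\min f_k\le d\log5$. Damped Newton steps with these estimates, run at all stages in parallel, find in $O(d+\log T)$ steps a point $\theta^0$ with $\|\nabla f(\theta^0)\|_{\theta^0}^*\le0.01$. Fact 1 and $\mathbb B(0,1)\subset G_k$ give $\|\theta_k^0\|\le2d$. Since $G_k\subset\mathbb B(0,5)$,
$$\|\theta-\theta^0\|_\theta\le11d\sqrt{T+1}\quad\text{for all }\theta .$$

**Path following.** The map $\mathcal A(\lambda)=-E\mathcal J^{-1}(-E^\top\lambda)$ is continuous and monotone. Define the residual
$$e(\theta,t)=\nabla f(\theta)+\mathcal A\big((\theta-\theta^0)/t\big).$$
We maintain $\|e(\theta,t)\|_\theta^*\le0.05$. A step from $\theta$ to a new parameter $t'$ solves the strongly monotone equation
$$\hat m+\hat Hs+\mathcal A\big((\theta+s-\theta^0)/t'\big)=0.$$
This is an unconstrained game with added quadratic stage costs, so it needs no queries. If $\|s\|_\theta\le0.1$, self-concordance gives
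$$\|e(\theta+s,t')\|_{\theta+s}^*\le\frac{0.1^2/0.9+0.001+0.001}{0.9}<0.05 .$$
It remains to bound $s$.

The first step has $\theta=\theta^0$ and $t'=10^{-4}/(1+\|\mathcal J(0)\|^2)$. With $u=\mathcal J^{-1}(-E^\top s/t')$,
$$\langle s,\hat m+\hat Hs\rangle=-t'\langle\mathcal J(u),u\rangle\le t'\|\mathcal J(0)\|^2/4,$$
so $\|s\|_\theta\le0.1$.

Later steps take $t'=(1+\beta)t$ with $\beta=1/(1100d\sqrt{T+1})$. Monotonicity of $\mathcal A$ gives
$$\big\langle\hat Hs+\hat m-\nabla f(\theta)+e(\theta,t),\ s-\beta(\theta-\theta^0)\big\rangle\le0.$$
Hence $\|s\|_\theta\le1.02\,(2\beta\|\theta-\theta^0\|_\theta+0.051)\le0.1$.

**Termination.** Put $u=\mathcal J^{-1}(-E^\top(\theta-\theta^0)/t)$. Then $Eu=\nabla f(\theta)-e(\theta,t)$, so $u$ is feasible by Fact 1. Strong monotonicity and Fact 1 give
$$t\|u-u^\star\|^2\le\langle\theta-\theta^0,Eu^\star-Eu\rangle\le22d(T+1).$$
Thus $O\big(d\sqrt T\log(dT(1+\|\mathcal J(0)\|)/\epsilon)\big)$ steps suffice. Fact 1 also gives
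$$\textstyle\sum_k\|\theta_k\|\le2d(T+1)+\langle\theta,Eu\rangle\le12d(T+1)+t\|\mathcal J(0)\|^2/4.$$
So each step takes a number of sweeps polynomial in $d$ and the stated logarithm. $\square$
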